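\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}

\newcommand{\mv}[1]{\mathbf{#1}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\calV}{\mathcal V}
\newcommand{\calE}{\mathcal E}
\newcommand{\calH}{\mathcal H}
\newcommand{\calA}{\mathcal A}
\newcommand{\calO}{\mathcal O}
\newcommand{\E}{\mathbb E}

\title{Learning Polynomial Models over Joins at the Cost of the Model Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structure-aware learning trains a model over a join without materializing the join. For ridge polynomial regression of degree $d$ with categorical features, Abo Khamis, Ngo, Nguyen, Olteanu, and Schleich do so by tabulating a sparse covariance matrix. Over an acyclic join of relations of size $N$, this matrix can have $N^{2d}$ entries, although the model has only $O(N^d)$ parameters.

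This article closes the quadratic gap. For every acyclic join and every set of functional dependencies (FDs) on its relations, we show that the worst-case number of parameters is $\Theta(N^k)$ for an explicit integer $k\le d$. We compute the exact gradient in time $O(N^k)$ after $O(N^k\log N)$ preprocessing. With bounded features and a constant penalty weight, training to inverse-polynomial accuracy takes time $O(N^k\log N)$. For joins of fractional hypertree width $w$, we lower the exponent from $w+2d-1$ to at most $\min\{dw,\ w+2d-2,\ d-1+w\lfloor\log_2 2d\rfloor\}$.

We also extend the reparameterization theorem of the same authors from disjoint groups of simple FDs to arbitrary FDs. The new reparameterization keeps the fewest monomials possible and needs no matrix inverse. Finally, we disprove their conjecture that eliminating determined parameters improves the conditioning of the Hessian.
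\end{abstract}

\section{Introduction}

Training data is often defined by a join, and the join can be far larger than the database it comes from. Work on in-database learning has shown that the learner need not pay for this blowup. The parts of a loss function that depend on the data are aggregates, and query decompositions evaluate aggregates without listing the join~\cite{SOC16,FAQ,ANNOS,LMFAO}.

Abo Khamis et al.~\cite{ANNOS} develop this approach for polynomial regression with categorical features. They precompute the covariance matrix $\vec\Sigma$ by group-by queries and run gradient descent on it. Their bound for the precomputation is $O(N^{w+2d-1}\log N)$, where $w$ is the fractional hypertree width of the join and $d$ is the degree of the model~\cite[Propositions 4.4 and 4.5]{ANNOS}. Each iteration then scans $\vec\Sigma$. Under disjoint groups of simple FDs they reparameterize the model~\cite[Theorem 5.1]{ANNOS}. This saves aggregates, but it leaves their exponent unchanged and puts a matrix inverse into the penalty.

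\subsubsection*{Contributions}

The {\em computational obstacle} is the size of $\vec\Sigma$. A parameter is indexed by up to $d$ categories, and an entry of $\vec\Sigma$ by up to $2d$. No improvement in the evaluation of group-by queries can get below this size. A gradient, however, only needs the product of $\vec\Sigma$ with a vector. Pushing a parameter vector through a join is an established idea~\cite{Rendle,KNP15,LCK19}. The difficulty for $d\ge2$ is that a block of parameters ties together variables from distant relations, and so does a block of the result. Both add cycles to the query.

We make {\em three technical contributions}. Let $\kappa$ be the least number of relations whose variables together functionally determine all categorical features, and let $k=\min\{d,\kappa\}$.

First, we prove that adding two hyperedges to an acyclic query, each covered by $k$ relations, gives a query of width at most $k$. It follows that a gradient costs $O(N^k)$. For cyclic queries of fixed width the exponent is $k+O(\log k)$, and the logarithmic term is unavoidable for plans of this kind. The main result is Theorem~\ref{thm:main}.

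Second, we determine the worst-case size of any projection of an acyclic join under arbitrary FDs (Theorem~\ref{thm:size}). This shows, with no complexity assumption, that the exponent $k$ is optimal for {\em every} acyclic query and FD set, among algorithms that list the parameters. It also shows that tabulating $\vec\Sigma$ forces the exponent $\min\{2d,\kappa\}$.

Third, we reparameterize polynomial regression under arbitrary FDs, which may be composite, overlapping, or cyclic (Theorem~\ref{thm:fd}). The number of monomials kept is minimum. The reduced iteration uses no inverse and is never worse conditioned than the original one.

The table summarizes the comparison. Logarithmic factors are omitted.

\begin{center}
\begin{tabular}{|l|l|l|}\hline
 & Abo Khamis et al.~\cite{ANNOS} & This article\\\hline
Worst-case exponent, acyclic joins & at least $\min\{2d,\kappa\}$ & $k=\min\{d,\kappa\}$, optimal\\
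Bound on the exponent, width $w$ & $w+2d-1$ & $\min\{kw,\,w+2k-2,\,k-1+w\lfloor\log_2 2k\rfloor\}$\\
FDs in the reparameterization & disjoint simple groups & arbitrary\\
Matrix inverse & needed & not needed\\\hline
\end{tabular}
\end{center}

\subsubsection*{Organization}

Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the notation and the learning problem. Section~\ref{sec:algo} presents the algorithms. Section~\ref{sec:fds} gives the lower bounds and the reparameterization. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:open} states open problems. The longer proofs are in the appendix.

\section{Preliminaries}
\label{sec:prelim}

Vectors and matrices are set in bold, and $[n]=\{1,\dots,n\}$. The query, the FDs, and the degree are fixed, and $O(\cdot)$ hides factors that depend only on them. Arithmetic operations and comparisons are exact and have unit cost.

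\subsection{Queries and functional dependencies}

The feature extraction query $Q$ is a natural join with hypergraph $\calH=(\calV,\calE)$. Each hyperedge $e$ has its own relation $R_e$ with at most $N$ tuples, where $N\ge2$. The result $D$ is a set of tuples over $\calV$, which we assume is not empty. We write $\mv x_S$ for the restriction of a tuple to $S\subseteq\calV$ and $\pi_S D$ for the projection of $D$.

We are given a set $\Delta$ of FDs $X\to v$. Each is declared on a relation whose schema contains $X\cup\{v\}$. A database is {\em legal} if it satisfies $\Delta$, and we consider only legal databases. A set of variables is {\em closed} if it contains $v$ whenever it contains the left-hand side of some $X\to v$ in $\Delta$. The smallest closed superset of $S$ is $S^+$. Two tuples of $D$ that agree on $S$ agree on $S^+$.

\begin{defn}
For $S\subseteq\calV$, let $\kappa(S)$ be the least $r$ such that $S\subseteq(e_1\cup\dots\cup e_r)^+$ for some $e_1,\dots,e_r\in\calE$.
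\end{defn}

Clearly $\kappa(S)\le|S|$ and $|\pi_SD|\le N^{\kappa(S)}$.

\subsection{Tree decompositions}

A {\em tree decomposition} $(T,\chi)$ of $\calH$ gives each node $t$ of a tree $T$ a bag $\chi(t)\subseteq\calV$. Every hyperedge must lie in a bag, and the nodes whose bags contain a given variable must form a subtree. A set of variables is {\em connected} if it induces a connected subgraph of the graph that links variables sharing a hyperedge. The nodes whose bags meet a connected set also form a subtree.

The fractional edge cover number $\rho^*(X)$ is the least total weight of a non-negative weighting of $\calE$ that covers each variable of $X$ with weight at least one. It is monotone and subadditive. The {\em width} of $(T,\chi)$ is $\max_t\rho^*(\chi(t))$, and the fractional hypertree width $w\ge1$ is the least width of a tree decomposition. The query is {\em acyclic} if it has a {\em join tree}, that is, a tree decomposition whose bags are the hyperedges. In that case $w=1$.

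We use two known results. The join of the projections $\pi_{e\cap X}R_e$ has at most $N^{\rho^*(X)}$ tuples and can be computed in time $O((N+N^{\rho^*(X)})\log N)$~\cite{AGM,NPRR}. Given one relation per bag of a tree decomposition, two passes of semijoins replace each relation by the projection of their join onto its bag~\cite{Yannakakis}.

\section{Problem formulation}
\label{sec:problem}

We use the model of~\cite[Sections 3 and 5.3]{ANNOS}. The features form a set $V\subseteq\calV$. Those in $C\subseteq V$ are categorical and the others are continuous. The response is a continuous variable $y\notin V$. Put
\[
\kappa=\kappa(C),\qquad k=\min\{d,\kappa\},
\]
where $d\ge1$ is the degree. We assume $\kappa\ge1$, since otherwise no categorical feature can vary.

A {\em monomial} is a vector $\mv a\in\mathbb N^V$ with $\norm{\mv a}_1\le d$ and $a_v\le1$ for $v\in C$. Let $\calA$ be the set of monomials and $m=|\calA|$. The categorical part of $\mv a$ is $C_{\mv a}=\{v\in C: a_v=1\}$, and its continuous part is $\mu_{\mv a}(\mv x)=\prod_{v\in V\setminus C}x_v^{a_v}$. The vector $h_{\mv a}(\mv x)$ is indexed by $\pi_{C_{\mv a}}D$. It has value $\mu_{\mv a}(\mv x)$ at position $\mv x_{C_{\mv a}}$ and zero elsewhere. Combinations of categories that do not occur in $D$ are left out, as their optimal weight is zero.

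Stacking these vectors gives $h(\mv x)\in\mathbb R^p$. Since $\kappa(C_{\mv a})\le k$, we have $p\le mN^k$. For $\lambda>0$, the task is to find the minimizer $\vec\theta^*$ of
\begin{equation}\label{eq:J}
J(\vec\theta)=\frac1{2|D|}\sum_{\mv x\in D}\bigl(\inner{\vec\theta,h(\mv x)}-x_y\bigr)^2+\frac\lambda2\norm{\vec\theta}^2
=\frac12\vec\theta^\top\vec\Sigma\vec\theta-\inner{\vec\theta,\mv c}+\frac{s_Y}2+\frac\lambda2\norm{\vec\theta}^2 .
\end{equation}
Here $\vec\Sigma$, $\mv c$, and $s_Y$ are the averages over $D$ of $h(\mv x)h(\mv x)^\top$, $x_yh(\mv x)$, and $x_y^2$. The gradient is $\nabla J(\vec\theta)=\vec\Sigma\vec\theta+\lambda\vec\theta-\mv c$. The block of $\vec\Sigma$ for monomials $\mv a,\mv b$ is $\vec\sigma_{\mv a\mv b}$. We let $L$ be a known bound on $\norm{h(\mv x)}^2$ over $D$. If the continuous features lie in $[-1,1]$, one may take the constant $L=m$.

\begin{ex}\label{ex:star}
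A retailer predicts spending from the join of
\[
\textsf{Customer}(z,y),\ \textsf{Bought}(z,\mathit{sku}),\ \textsf{Saw}(z,\mathit{ad}),\ \textsf{Visited}(z,\mathit{store}),\ \textsf{Used}(z,\mathit{coupon}).
\]
The features are the categorical variables $\mathit{sku}$, $\mathit{ad}$, $\mathit{store}$, and $\mathit{coupon}$. For $d=2$ and no FDs, we have $\kappa=4$ and $k=2$. The model has $O(N^2)$ parameters. The block of $\vec\Sigma$ that pairs $(\mathit{store},\mathit{coupon})$ with $(\mathit{sku},\mathit{ad})$ can have $N^4$ non-zero entries.\qed
\end{ex}

\section{Training without the covariance matrix}
\label{sec:algo}

\subsection{The main result}

\begin{defn}
A tree decomposition of $\calH$ {\em serves} a pair of monomials $(\mv a,\mv b)$ if it has nodes $s$ and $t$ with $C_{\mv a}\subseteq\chi(s)^+$ and $C_{\mv b}\subseteq\chi(t)^+$. The {\em gradient width} $u$ is the least number such that every pair is served by some decomposition of width at most $u$.
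\end{defn}

The nodes $s$ and $t$ may be far apart. The decomposition behind~\cite[Proposition 4.5]{ANNOS} puts $C_{\mv a}\cup C_{\mv b}$ into a single bag, so $u$ never exceeds the width bound given there.

\begin{thm}\label{thm:main}
For every join query, set of FDs, and degree,
\begin{equation}\label{eq:u}
u\le\min\bigl\{\,kw,\ \ w+2k-2,\ \ k-1+w\lfloor\log_2 2k\rfloor\,\bigr\}.
\end{equation}
In particular, $u\le k$ for acyclic queries. After preprocessing in time $O(N^u\log N)$, the following hold.
\begin{enumerate}
\item[(a)] For any $\vec\theta$, both $J(\vec\theta)$ and $\nabla J(\vec\theta)$ can be computed exactly in time $O(\min\{N^u,|D|\})$.
\item[(b)] For $0<\epsilon\le\frac12$, a randomized algorithm finds $\vec\theta$ with $\E J(\vec\theta)-J(\vec\theta^*)\le\epsilon\,(J(\mv 0)-J(\vec\theta^*))$ in time
\[
O\Bigl(\bigl(N^u+\tfrac L\lambda\log N\bigr)\log\tfrac1\epsilon\Bigr).
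\]
\item[(c)] The exact minimizer $\vec\theta^*$ can be computed deterministically in time $O(N^{u+k})$, independently of $L/\lambda$.
\end{enumerate}
\end{thm}

On an acyclic query with $\kappa\ge2d$, part (c) solves the problem exactly within the worst-case size of $\vec\Sigma$. Part (b) needs about the square root of that size whenever $L/\lambda\le N^d$. These are worst-case statements. On a database with few categories, $\vec\Sigma$ is small and tabulating it may be the better choice.

\subsection{Point evaluation and gradient computation}

\begin{ex}
We can multiply the large block of Example~\ref{ex:star} by a vector $\mv v$ in two steps. Reading relations as $0/1$ functions, compute
\begin{align*}
f(z)&=\sum_{\mathit{sku},\mathit{ad}}\textsf{Bought}(z,\mathit{sku})\,\textsf{Saw}(z,\mathit{ad})\,\mv v(\mathit{sku},\mathit{ad}),\\
g(\mathit{store},\mathit{coupon})&=\sum_z n(z)f(z)\,\textsf{Visited}(z,\mathit{store})\,\textsf{Used}(z,\mathit{coupon}),
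\end{align*}
where $n(z)$ counts the \textsf{Customer} tuples for $z$. The product is $g/|D|$. Each step scans a join of two relations and costs $O(N^2)$.\qed
\end{ex}

Standard message passing does the same along any serving decomposition.

\begin{prop}\label{prop:eval}
Suppose a decomposition of width at most $u$ serves $(\mv a,\mv b)$. After $O(N^u\log N)$ preprocessing, any product $\vec\sigma_{\mv a\mv b}\mv v$ can be computed in time $O(\min\{N^u,|D|\})$. The preprocessing also yields $|D|$, $s_Y$, the block $\mv c_{\mv a}$, a tuple of $D$ extending each element of $\pi_{C_{\mv a}}D$, and an index that returns uniform samples from $D$ in time $O(\log N)$.
\end{prop}

Summing over the $m^2$ blocks proves Theorem~\ref{thm:main}(a).

\subsection{Decompositions with two prescribed bags}

Each $C_{\mv a}$ lies in the closure of a union of $k$ hyperedges. Inequality~\eqref{eq:u} therefore follows from the next theorem, using (i), and (ii) with $j=0$ and $j=\lfloor\log_2k\rfloor$.

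\begin{thm}\label{thm:two}
Let $A$ and $B$ each be a union of $k$ hyperedges of $\calH$, not necessarily distinct. For each of the following bounds, $\calH$ has a tree decomposition of at most that width in which one bag contains $A$ and one bag contains $B$:
\begin{enumerate}
\item[(i)] $kw$;
\item[(ii)] $k-1+(j+1)w+\max\{0,\lfloor k/2^j\rfloor-1\}$, for any integer $j\ge0$.
\end{enumerate}
\end{thm}

For (i), picture $k$ red tokens on the nodes of an optimal decomposition that cover $A$, and $k$ blue tokens on those that cover $B$. A leaf that carries one color can be removed by moving its token inward. This stops when every leaf carries both colors. Now take a deepest node that carries only one color, say red. Every blue token below it shares a node with a red one. The whole subtree can thus be handled by the red tokens alone and cut off, and the process resumes. No step needs more than $k$ nodes.

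For (ii), we split the tree at a centroid and process first the parts that absorb more red hyperedges than they emit blue ones. The resulting logarithmic term has the right order for fixed $w$.

\begin{prop}\label{prop:log}
For every $k=3^\ell$ there is a query with $w\le2$ and no FDs, and a model of degree $d=k\le\kappa$ over it, such that $u\ge k+1+\log_3k$.
\end{prop}

\subsection{From gradients to the minimizer}

In exact arithmetic, the conjugate gradient method solves a positive definite system of order $p$ in at most $p$ iterations. Each takes one matrix--vector product and $O(p)$ further operations~\cite{HS52}. Applying it to $(\vec\Sigma+\lambda\mv I)\vec\theta=\mv c$ proves Theorem~\ref{thm:main}(c).

For part (b) we use the variance-reduced method of Johnson and Zhang~\cite{SVRG}. It alternates one exact gradient with $O(1+L/\lambda)$ stochastic steps. Part (a) supplies the exact gradient, which would ordinarily take a pass over $D$. A stochastic step involves a sampled vector $h(\mv x)$ with at most $m$ non-zero entries. Appendix~\ref{app:algo} gives the analysis.

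\section{Optimality and reparameterization under FDs}
\label{sec:fds}

\subsection{The size of the model}

\begin{ex}
Join $\textsf{Offer}(\mathit{sku},\mathit{store},\mathit{tier},y)$, $\textsf{Tags}(\mathit{sku},\mathit{tag})$, and $\textsf{Staff}(\mathit{store},\mathit{clerk})$. Let $C=\{\mathit{tier},\mathit{tag},\mathit{clerk}\}$ and $d=3$. Without FDs, $k=3$. Under the composite FD $(\mathit{sku},\mathit{store})\to\mathit{tier}$, the last two relations determine $C$, so $k=2$. The FD lowers the exponent although its left-hand side contains no feature.\qed
\end{ex}

The number $\kappa$ accounts for every saving of this kind.

\begin{thm}\label{thm:size}
Let $Q$ be acyclic, $S\subseteq\calV$, and $r=\kappa(S)$. There are $v_1,\dots,v_r\in S$ such that, for every $N$, some legal database with all values in $(\frac12,1]$ has $\pi_{\{v_1,\dots,v_r\}}D=W^r$ for a set $W$ of size $N$. Hence the maximum of $|\pi_SD|$ over legal databases is exactly $N^{\kappa(S)}$.
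\end{thm}

\begin{cor}\label{cor:lower}
Let $Q$ be acyclic. For every $N$, the database of Theorem~\ref{thm:size} for $S=C$ has these properties.
\begin{enumerate}
\item[(i)] The rank of $\vec\Sigma$ is at least $N^k$.
\item[(ii)] Some block of $\vec\Sigma$ has $N^{\min\{2d,\kappa\}}$ non-zero entries.
\item[(iii)] For $\lambda=4m$, every $\vec\theta$ with $J(\vec\theta)-J(\vec\theta^*)<1/(72\lambda N^{2k})$ has at least $N^k$ non-zero coordinates.
\end{enumerate}
\end{cor}

By (i), no linear reparameterization that preserves the model class has fewer than $N^k$ parameters. So Theorem~\ref{thm:main}(a) is optimal for acyclic queries. By (iii), listing a model of inverse-polynomial accuracy takes time $\Omega(N^k)$ even for constant $L/\lambda$. Theorem~\ref{thm:main}(b) does it in time $O(N^k\log N)$. The lower bound (ii) also applies to the FD-reduced matrix of~\cite{ANNOS}, because replacing a categorical variable by one that determines it cannot shrink a projection.

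\subsection{Polynomial regression under arbitrary FDs}

The reduction in~\cite[Theorem 5.1]{ANNOS} removes functionally determined {\em variables}. Its authors remark that composite FDs could be treated too, but state no result for them. In general one has to remove {\em monomials}. For example, a variable determined by three others cannot be removed from a model of degree two.

\begin{defn}
Write $\mv b\preceq\mv a$ if $C_{\mv b}\subseteq C_{\mv a}^+$ and every continuous feature $v$ has $b_v\ge a_v$, with equality when $v\notin C_{\mv a}^+$.
\end{defn}

This is a preorder. Let $\overline\calA$ contain one monomial from each maximal equivalence class. Fix a map $\phi:\calA\to\overline\calA$ with $\mv b\preceq\phi(\mv b)$ for all $\mv b$. It is the identity on $\overline\calA$.

If $\mv b\preceq\mv a$, then on $D$ the value $\mv x_{C_{\mv a}}$ determines both $\mv x_{C_{\mv b}}$ and the number $\prod_{v\in V\setminus C}x_v^{b_v-a_v}$. Let $\mv R_{\mv b\mv a}$ have this number in row $\mv x_{C_{\mv b}}$ of column $\mv x_{C_{\mv a}}$, and zeros elsewhere. Then $h_{\mv b}=\mv R_{\mv b\mv a}h_{\mv a}$ on $D$. Let $\mv R$ be the block matrix whose only non-zero blocks are the $\mv R_{\mv b,\phi(\mv b)}$. With $\overline h=(h_{\mv a})_{\mv a\in\overline\calA}$ we obtain
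\[
h(\mv x)=\mv R\,\overline h(\mv x)\qquad\text{for all }\mv x\in D.
\]
Since $\mv R$ contains an identity submatrix of full width, $\mv B=\mv R^\top\mv R$ is positive definite. Define $\overline{\vec\Sigma}$ and $\overline{\mv c}$ from $\overline h$ as $\vec\Sigma$ and $\mv c$ were defined from $h$.

\begin{thm}\label{thm:fd}
The following hold for every join query, set of FDs, and degree.
\begin{enumerate}
\item[(i)] We have $\vec\theta^*=\mv R\mv B^{-1}\vec\gamma^*$, where $\vec\gamma^*$ minimizes
$\overline J(\vec\gamma)=\frac12\vec\gamma^\top\overline{\vec\Sigma}\vec\gamma-\inner{\vec\gamma,\overline{\mv c}}+\frac\lambda2\vec\gamma^\top\mv B^{-1}\vec\gamma$.
\item[(ii)] Let $\mv M=\overline{\vec\Sigma}\mv B+\lambda\mv I$. Then $\nabla J(\mv R\vec\beta)=\mv R(\mv M\vec\beta-\overline{\mv c})$ for all $\vec\beta$, and $\vec\theta^*=\mv R\vec\beta^*$ where $\mv M\vec\beta^*=\overline{\mv c}$. The matrix $\mv M$ is self-adjoint for the inner product given by $\mv B$, and its eigenvalues are eigenvalues of $\nabla^2J$. After $O(N^u\log N)$ preprocessing, a product with $\mv M$ takes $|\overline\calA|^2$ block products and $O(p)$ further operations.
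\item[(iii)] Let $\calA'\subseteq\calA$. Suppose that on every legal database the coordinates of $(h_{\mv b})_{\mv b\in\calA'}$ span those of $h$, as functions on $D$. Then $|\calA'|\ge|\overline\calA|$.
\end{enumerate}
\end{thm}

Part (i) generalizes~\cite[Theorem 5.1]{ANNOS} and uses its idea of minimizing out the redundant parameters. By (ii), the update $\vec\beta\gets\vec\beta-\alpha(\mv M\vec\beta-\overline{\mv c})$ reproduces gradient descent on $J$ from $\mv 0$ step for step, with no inverse. The reduction can be smaller even for simple FDs. If $d=2$ and the features form three groups $f_i\to S_i$, then~\cite{ANNOS} keeps seven monomials, whereas $\overline\calA$ has only the three products $f_if_j$.

\subsection{Discussion}

Abo Khamis et al.~\cite[Section 9]{ANNOS} conjecture that the Hessian becomes less ill-conditioned when the determined parameters are optimized out. This fails in general, even in their setting.

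\begin{prop}\label{prop:cond}
For every $d$ there is an acyclic query with disjoint groups of simple FDs that has the following property. For every even $N$ there is a legal database on which $\nabla^2J$ has condition number at most $1+m/\lambda$, while the Hessian of the reduced objective of~\cite[Theorem 5.1]{ANNOS} has condition number at least $(N/2)^d$.
\end{prop}

The cause is the inverse in the penalty, which can have very small eigenvalues. For this reason the form in Theorem~\ref{thm:fd}(ii) is preferable to the one in (i) for computation.

\section{Related work}
\label{sec:related}

The closest work is~\cite{ANNOS}, from which we take the model and the covariance form~\eqref{eq:J}. It builds on factorized regression~\cite{SOC16} and on functional aggregate queries~\cite{FAQ}. Later work speeds up the aggregates through shared computation~\cite{LMFAO}, data partitioning and sharper width measures~\cite{FAQAI}, and output-optimal evaluation~\cite{Hu}. When used to list $\vec\Sigma$, all these methods are subject to Corollary~\ref{cor:lower}(ii).

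A second line of work pushes the parameters through the join in each iteration. It covers factorization machines~\cite{Rendle}, generalized linear models~\cite{KNP15}, and pairwise interactions~\cite{LCK19}. These methods remove redundancy between columns but still visit each training tuple. We claim no novelty for the idea of avoiding $\vec\Sigma$, nor for the case $d=1$ of Theorem~\ref{thm:main}(a), which is ordinary message passing. The new ingredient is Theorem~\ref{thm:two}.

Jayaram et al.~\cite{JSWY} use sketching. For two-table joins with $p$ columns they obtain high-precision regression with an additive cost of order $p^3$ or $p^5$, depending on the variant. For general joins they approximate the covariance matrix at a cost governed by the statistical dimension. Our results concern the case where $p$ itself is as large as $N^d$.

Our worst-case databases are colorings in the sense of Gottlob et al.~\cite{GLVV}. Their coloring bound is tight for simple FDs but not for composite FDs in general. With projections and unequal cardinality bounds, even the polymatroid bound fails to be tight under acyclic sets of FDs~\cite{MR26}. Theorem~\ref{thm:size} shows that colorings are optimal for all FDs when the {\em query} is acyclic and its relations share one size bound.

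Several tools in the proofs are borrowed. Lenient tree decompositions are due to Lardas et al.~\cite{LPTZ}. The duality between hitting and packing subtrees is classical; see~\cite{GL70}. Proposition~\ref{prop:log} adapts the three-branch argument for searching trees~\cite{Parsons}. The proof of Theorem~\ref{thm:fd}(iii) uses a product of two-tuple relations, as in constructions of Armstrong relations~\cite{Fagin}. Sampling from a join by subtree counts is described in~\cite{Zhao}.

\section{Open Problems}
\label{sec:open}

The optimal exponent for cyclic queries remains unknown. Proposition~\ref{prop:log} limits plans that use one tree decomposition per block. It does not exclude gains from data partitioning or fast matrix multiplication.

Our optimality statements are about the worst case over databases of size $N$. It would be useful to know the cost of a gradient as a function of both $N$ and the actual number of parameters. Rounding errors also deserve study, for instance in the framework of~\cite{DHO26}, since our analysis assumes exact arithmetic.

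\appendix

\section{Missing details from Section~\ref{sec:algo}}
\label{app:algo}

\subsection{Proof of Proposition~\ref{prop:eval}}

Let $(T,\chi)$ serve $(\mv a,\mv b)$ at nodes $s,t$. For each node $q$, join the projections of the input relations onto $\chi(q)$. The join of these bag relations is $D$, since every hyperedge lies in a bag. Semijoins reduce them to $D_q=\pi_{\chi(q)}D$, of size at most $\min\{N^u,|D|\}$. For each edge of $T$, sort the two adjacent relations on their common variables and link the matching groups. This takes time $O(N^u\log N)$.

Following these links extends any tuple of any $D_q$ to a tuple of $D$ in constant time. Since $C_{\mv a}\subseteq\chi(s)^+$, the $C_{\mv a}$-part of the extension of a tuple of $D_s$ does not depend on the choices made. We can thus tabulate the surjections $D_s\to\pi_{C_{\mv a}}D$ and $D_t\to\pi_{C_{\mv b}}D$. Sorting numbers their images and gives one extension for each.

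The coordinate $\mv z$ of $|D|\,\vec\sigma_{\mv a\mv b}\mv v$ is
\[
\sum_{\mv x\in D:\ \mv x_{C_{\mv a}}=\mv z}\mv v(\mv x_{C_{\mv b}})\prod_{f\in V\setminus C}x_f^{a_f+b_f}.
\]
Assign the factor $\mv v(\mv x_{C_{\mv b}})$ to $t$, and each power of $x_f$ to one node whose bag contains $f$. Root $T$ at $s$. Working upward, give each tuple of $D_q$ a weight: the product of the factors assigned to $q$, multiplied by the total weight of the matching group in each child. By induction, this weight is the sum, over all extensions of the tuple to the subtree of $q$, of the product of the factors in that subtree. Adding the weights at the root along $D_s\to\pi_{C_{\mv a}}D$ gives the displayed sums. Each group total is computed once, so the time is $O(\sum_q|D_q|)$.

The same pass with the factors $1$, $x_y^2$, or $x_y\mu_{\mv a}(\mv x)$ gives $|D|$, $s_Y$, and $\mv c_{\mv a}$. With all factors equal to $1$, the weights count extensions. To sample uniformly, choose a root tuple and then a matching tuple in each child, recursively, with probability proportional to weight. Binary search in prefix sums makes each choice in time $O(\log N)$.\qed

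\subsection{Proof of Theorem~\ref{thm:two}(i)}

A {\em lenient tree decomposition}~\cite{LPTZ} of a graph $T$ is a tree whose nodes $q$ carry sets $X_q\subseteq V(T)$, subject to two conditions. The {\em trace} $\{q:v\in X_q\}$ of each vertex $v$ is non-empty and connected. The traces of the two ends of each edge intersect or contain adjacent nodes.

\begin{lemma}\label{lem:forest}
Let $T$ be a forest, $k\ge1$, and $F,G\subseteq V(T)$ with $|F|,|G|\le k$. Then $T$ has a lenient tree decomposition with all $|X_q|\le k$ in which one set contains $F$ and one set contains $G$.
\end{lemma}

\begin{proof}
We use induction on $|V(T)|+|E(T)|+|F|+|G|$. If $T$ is empty, take one empty set. If $F=G\ne\emptyset$, apply the hypothesis to $(T,F,\emptyset)$. Otherwise there are two cases.

{\em Case 1: some vertex $v$ of degree at most one is not in $F\cap G$.} By symmetry, assume $v\notin G$. Let $Y$ be the set of neighbors of $v$, so $|Y|\le1$. If $v\notin F$, decompose $(T-v,F,G)$ and attach a leaf with set $\{v\}$ to a node whose set contains $Y$. If $v\in F$, let $F'=(F\setminus\{v\})\cup Y$, so $|F'|\le|F|$. Decompose $(T-v,F',G)$ and attach a leaf with set $F$ to a node whose set contains $F'$. In both constructions $v$ occurs only in the new leaf. Its neighbor, if any, and all other members of that leaf occur in the adjacent node. Both conditions therefore hold.

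{\em Case 2: every vertex of degree at most one is in $F\cap G$.} Then $F\cap G\ne\emptyset$, and so $F\ne G$. Root each component of $T$, and let $v$ be a deepest vertex of the symmetric difference $F\triangle G$. By symmetry, assume $v\in F\setminus G$. The degree of $v$ is at least two, so the subtree $T_1$ rooted at $v$ has an edge. Put $P=F\cap V(T_1)$. Then $v\in P$, and $G\cap V(T_1)\subseteq P$ by the choice of $v$.

Obtain $T_2$ from $T$ by deleting the edges of $T_1$ and the vertices of $V(T_1)\setminus P$. The forests $T_1$ and $T_2$ cover the vertices of $T$, partition its edges, and share exactly the vertices of $P$. Also, $F,G\subseteq V(T_2)$. The hypothesis applies to $(T_1,P,\emptyset)$ because $G\ne\emptyset$, and to $(T_2,F,G)$ because $T_2$ has fewer edges than $T$. Join a node containing $P$ in the first decomposition to a node containing $F$ in the second. Every shared vertex occurs at both ends of the new edge, so all traces are connected. Each edge of $T$ meets its condition in one of the two parts.
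\end{proof}

Let $(T,\chi)$ be a decomposition of $\calH$ of width $w$. Choose sets $F$ and $G$ of at most $k$ nodes each, whose bags cover $A$ and $B$ respectively. Apply Lemma~\ref{lem:forest} and put $\chi'(q)=\bigcup_{t\in X_q}\chi(t)$. Every hyperedge lies in a new bag, and so do $A$ and $B$. Each new bag has $\rho^*\le kw$. The nodes of $T$ containing a given variable form a subtree, and by the two conditions the union of their traces is connected. This union is the set of new nodes containing the variable. Hence $\chi'$ defines a tree decomposition.\qed

\subsection{Proof of Theorem~\ref{thm:two}(ii)}

A {\em bag tree} is a tree with bags in which the occurrences of each variable are connected. Its width is measured with $\rho^*$ of $\calH$. Consider a bag tree $T$ of width at most $w$ with $r$ red and $b$ blue nodes, where $r+b\ge1$. Assume that these nodes are distinct, have degree at most one, and have bags with $\rho^*\le1$. We prove the following by induction on $j$.

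\medskip\noindent{\em Claim.} There is a bag tree on the same variables such that every bag of $T$ lies in one of its bags, an {\em entry} node contains all red bags, an {\em exit} node contains all blue bags, and the width is at most
\[
\max\{r,b\}-1+(j+1)w+\delta,\qquad\text{where }\delta=\max\{0,\lfloor(r+b)/2^{j+1}\rfloor-1\}.
\]

The theorem is the case $r=b=k$. Start from an optimal decomposition, and attach a red leaf for each hyperedge of $A$ and a blue leaf for each hyperedge of $B$.

Suppose first that $j=0$ or $r+b\le2$. Add to every bag all red bags but one and all blue bags but one. The two excepted nodes are the entry and the exit. If a color is absent, any node serves. The width is at most $w+\max\{r,b\}-1+\max\{0,\min\{r,b\}-1\}$. This suffices because $\min\{r,b\}\le\lfloor(r+b)/2\rfloor$.

Now let $j\ge1$ and $r+b\ge3$. Choose a node $c$ such that each component of $T-c$ has at most $(r+b)/2$ colored nodes. The node $c$ is uncolored, since removing a colored node leaves one component with $r+b-1$ colored nodes. Let $T_1,\dots,T_n$ be the components that have colored nodes. Let $r_i,b_i$ be their counts, and order them so that $b_i-r_i$ is non-decreasing. Apply the claim with $j-1$ to each $T_i$, obtaining $T_i'$. The last term of its width bound is at most $\delta$.

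To every bag of $T_i'$ add $\chi(c)$, the blue bags of $T_1,\dots,T_{i-1}$, and the red bags of $T_{i+1},\dots,T_n$. Join the exit of $T_i'$ to the entry of $T_{i+1}'$ for each $i<n$. Attach each uncolored component of $T-c$, unchanged, to any node of this chain through its former neighbor of $c$. The entry of $T_1'$ now contains all red bags, and the exit of $T_n'$ contains all blue bags.

We check that this is a bag tree. A variable of $\chi(c)$ occurs throughout the chain. If it occurs in an uncolored component, it occurs at the node of attachment. Any other variable belongs to a single component. If it belongs to $T_i$ and was added to the earlier trees, then it lies in a red bag of $T_i$, and hence in the entry of $T_i'$. If it was added to the later trees, then it lies in the exit of $T_i'$. So its occurrences remain connected.

It remains to bound the width. Put $s_i=\sum_{l\le i}b_l+\sum_{l>i}r_l$. The increments $s_i-s_{i-1}=b_i-r_i$ are non-decreasing, so $s_i\le\max\{s_0,s_n\}=\max\{r,b\}$. An enlarged bag of $T_i'$ has $\rho^*$ at most
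\[
\bigl(\max\{r_i,b_i\}-1+jw+\delta\bigr)+w+\sum_{l<i}b_l+\sum_{l>i}r_l
=\max\{s_{i-1},s_i\}-1+(j+1)w+\delta .
\]
This proves the claim.\qed

\subsection{Proof of Proposition~\ref{prop:log}}

Take a complete ternary tree of height $\ell$ and subdivide each edge once. At each leaf $z_i$, $i\in[k]$, attach a six-cycle in which $z_i,a_i,b_i$ are alternate vertices. These three vertices cut the cycle into three {\em arcs} of three vertices each, ends included. The query has a binary relation for every edge of this graph. Each cycle splits into two bags that are covered by two edges each, so $w\le2$. Let the features be the categorical variables $a_i,b_i$, and let the root be the response. Then $\kappa=2k$. The sets $A=\{a_1,\dots,a_k\}$ and $B=\{b_1,\dots,b_k\}$ define two monomials of degree $k$.

Consider a decomposition that serves this pair, and let $P$ be its path from a bag containing $A$ to a bag containing $B$. Every bag on $P$ meets every $a_i$--$b_i$ arc. For each $i$, choose a node containing $z_i$ and let $q_i$ be the node of $P$ nearest to it. The bag $\chi(q_i)$ meets all three arcs of cycle $i$. No edge meets all three arcs, so this bag contains two non-adjacent vertices of the cycle.

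We claim that each subtree of height $j$ of the ternary tree has a leaf $z_i$ such that $\chi(q_i)$ contains an independent set of size $3^j+j+1$, within that subdivided subtree and its cycles. We have just shown this for $j=0$. For $j\ge1$, let $i_1,i_2,i_3$ be the indices given by the three child subtrees, with $q_{i_1},q_{i_2},q_{i_3}$ in this order along $P$. In $\chi(q_{i_2})$, take the independent set of size $3^{j-1}+j$ from the middle child. Add one vertex of each $a_i$--$b_i$ arc under the other two children. This gives $3^j+j$ independent vertices.

If $q_{i_2}$ equals $q_{i_1}$ or $q_{i_3}$, use the independent set of that child in place of its arc vertices. This gains $j\ge1$ vertices. Otherwise $q_{i_2}$ lies between the chosen nodes containing $z_{i_1}$ and $z_{i_3}$. Its bag then meets the path from $z_{i_1}$ to $z_{i_3}$ in the subdivided tree. No vertex of that path equals or is adjacent to a vertex already taken, so we gain one vertex. The claim follows.

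A hyperedge contains at most one vertex of an independent set. Taking $j=\ell$, some bag has $\rho^*\ge k+\ell+1$.\qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}

We specialize the analysis of~\cite{SVRG} to a quadratic objective. Put $\mv H=\vec\Sigma+\lambda\mv I$, $\Lambda=L+\lambda$, $\alpha=1/(5\Lambda)$, and $\tau=\lceil13\Lambda/\lambda\rceil$. For uniform $\mv x\in D$, the matrix $\mv A_{\mv x}=h(\mv x)h(\mv x)^\top+\lambda\mv I$ has mean $\mv H$ and eigenvalues in $[0,\Lambda]$. Writing $\norm{\mv e}_{\mv H}^2=\mv e^\top\mv H\mv e$, we get $\E\norm{\mv A_{\mv x}\mv e}^2\le\Lambda\norm{\mv e}_{\mv H}^2$.

A round starts at $\vec\theta_0$ and computes $\mv g=\nabla J(\vec\theta_0)$. With a fresh sample $\mv x$ in each step, it sets
\[
\vec\theta_{t+1}=\vec\theta_t-\alpha\bigl(\mv A_{\mv x}(\vec\theta_t-\vec\theta_0)+\mv g\bigr).
\]
It returns $\vec\theta_t$ for a uniform $t\in\{0,\dots,\tau-1\}$ chosen in advance.

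Let $\mv e_t=\vec\theta_t-\vec\theta^*$. The step direction is $\mv A_{\mv x}\mv e_t-(\mv A_{\mv x}-\mv H)\mv e_0$. Given $\mv e_t$, its mean is $\mv H\mv e_t$ and its expected squared norm is at most $2\Lambda(\norm{\mv e_t}_{\mv H}^2+\norm{\mv e_0}_{\mv H}^2)$. Hence
\[
\E\norm{\mv e_{t+1}}^2\le\E\norm{\mv e_t}^2-\tfrac{8\alpha}5\,\E\norm{\mv e_t}_{\mv H}^2+\tfrac{2\alpha}5\norm{\mv e_0}_{\mv H}^2 .
\]
Summing over $t<\tau$ and using $\norm{\mv e_0}^2\le\norm{\mv e_0}_{\mv H}^2/\lambda$ gives
\[
\frac1\tau\sum_{t<\tau}\E\norm{\mv e_t}_{\mv H}^2\le\Bigl(\frac{25\Lambda}{8\lambda\tau}+\frac14\Bigr)\norm{\mv e_0}_{\mv H}^2\le\frac12\norm{\mv e_0}_{\mv H}^2 .
\]
Since $J(\vec\theta_t)-J(\vec\theta^*)=\frac12\norm{\mv e_t}_{\mv H}^2$, it suffices to run $\lceil\log_2(1/\epsilon)\rceil$ rounds from $\mv 0$.

To make the steps cheap, store $\vec\theta_t-\vec\theta_0$ as $s_t\mv z_t+r_t\mv g$, starting from $s_0=1$, $r_0=0$, $\mv z_0=\mv 0$. The updates are
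\[
s_{t+1}=(1-\alpha\lambda)s_t,\qquad r_{t+1}=(1-\alpha\lambda)r_t-\alpha,\qquad
\mv z_{t+1}=\mv z_t-\frac{\alpha\inner{h(\mv x),s_t\mv z_t+r_t\mv g}}{s_{t+1}}\,h(\mv x).
\]
Here $s_{t+1}>0$, and at most $m$ coordinates change. Sampling $\mv x$ and locating these coordinates takes time $O(\log N)$. By part (a), a round costs $O(N^u+\tau\log N)$.\qed

\section{Missing details from Section~\ref{sec:fds}}

We use one observation twice. Suppose that any two tuples of a set agree on a closed set of variables. Then the projections of the set onto the hyperedges form a legal database, and its join contains the set.

\subsection{Proof of Theorem~\ref{thm:size}}

Call $Z\subseteq\calV$ {\em open} if its complement is closed. Equivalently, $X$ meets $Z$ for every FD $X\to v$ with $v\in Z$. The variables of an FD share a hyperedge, so every connected component of an open set is open. Let $\mathcal Z$ be the family of connected open sets that meet $S$.

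For any $Y\subseteq\calV$, we have $S\subseteq Y^+$ if and only if $Y$ meets every member of $\mathcal Z$. Indeed, if $Y$ misses $Z\in\mathcal Z$, then so does $Y^+$, and $S\not\subseteq Y^+$. Conversely, if $v\in S\setminus Y^+$, then the component of $v$ in $\calV\setminus Y^+$ belongs to $\mathcal Z$ and misses $Y$.

For each $Z\in\mathcal Z$, the hyperedges meeting $Z$ form a subtree of the join tree. So $r=\kappa(S)$ is the least number of nodes that hit all these subtrees. Root the join tree and select a subtree whose top node is deepest. That node hits every subtree that intersects the selected one. Discard those subtrees and repeat. The selected subtrees are disjoint, and their top nodes hit all subtrees, so at least $r$ are selected. We obtain $Z_1,\dots,Z_r\in\mathcal Z$ such that each hyperedge meets at most one of them. In particular, they are disjoint. Choose $v_i\in Z_i\cap S$.

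Let $W=\{\frac12+\frac j{2N}:j\in[N]\}$. For each $\mv z\in W^r$, form the tuple that has value $z_i$ throughout $Z_i$ and value $1$ elsewhere. Two such tuples agree exactly on an intersection of sets $\calV\setminus Z_i$, which is closed. Their projections thus form a legal database. Each relation depends on at most one $z_i$ and has at most $N$ tuples. A tuple of the join is constant on each $Z_i$, because $Z_i$ is connected. So $D$ consists of exactly these $N^r$ tuples.\qed

\subsection{Proof of Corollary~\ref{cor:lower}}

Let $\mv a$ be the monomial with $C_{\mv a}=\{v_1,\dots,v_k\}$ and no continuous part. Then $\vec\sigma_{\mv a\mv a}=N^{-k}\mv I$ has order $N^k$, which gives (i). For (ii), divide $\min\{2d,\kappa\}$ of the variables $v_i$ between two purely categorical monomials. All combinations of their values occur in $D$.

For (iii), let $\xi(\mv x)=x_y-\inner{\vec\theta^*,h(\mv x)}$. Optimality gives
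\[
\vec\theta^*=\frac1{\lambda|D|}\sum_{\mv x\in D}\xi(\mv x)h(\mv x).
\]
Since $0\le\inner{h(\mv x),h(\mv x')}\le m$ and $\lambda=4m$, we have $|\inner{\vec\theta^*,h(\mv x)}|\le\norm\xi_\infty/4$. As $x_y\in(\frac12,1]$, it follows that $\norm\xi_\infty\le\frac43$, and then that $\xi\ge\frac12-\frac13=\frac16$ on $D$. Each of the $N^k$ coordinates of $\vec\theta^*_{\mv a}$ is therefore at least $1/(6\lambda N^k)$. If $\vec\theta$ vanishes in one of them, then
\[
J(\vec\theta)-J(\vec\theta^*)\ge\frac\lambda2\norm{\vec\theta-\vec\theta^*}^2\ge\frac1{72\lambda N^{2k}} .
\]
This proves (iii).\qed

\subsection{Proof of Theorem~\ref{thm:fd}}

(i) The loss term of $J$ depends on $\vec\theta$ only through $\vec\gamma=\mv R^\top\vec\theta$. As $\mv R$ has full column rank, every $\vec\gamma$ arises in this way. Its preimage of least norm is $\mv R\mv B^{-1}\vec\gamma$, which has squared norm $\vec\gamma^\top\mv B^{-1}\vec\gamma$. So the minimum of $J$ over the preimages of $\vec\gamma$ is $\overline J(\vec\gamma)+s_Y/2$.

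\medskip
(ii) We have $\vec\Sigma=\mv R\overline{\vec\Sigma}\mv R^\top$ and $\mv c=\mv R\overline{\mv c}$, so $(\vec\Sigma+\lambda\mv I)\mv R=\mv R\mv M$. This gives the gradient formula. Since $\mv R$ is injective, it maps each eigenvector of $\mv M$ to an eigenvector of $\nabla^2J$ with the same eigenvalue. In particular $\mv M$ is invertible, and $\nabla J(\mv R\vec\beta^*)=\mv 0$. The matrix $\mv B\mv M$ is symmetric, which is the claimed self-adjointness. Each column of $\mv R$ has at most $m$ non-zero entries, and they can be read from the extensions given by Proposition~\ref{prop:eval}. To multiply by $\mv M$, apply $\mv R$, $\mv R^\top$, and the blocks of $\overline{\vec\Sigma}$ in turn, and add $\lambda\vec\beta$.

\medskip
(iii) If $\calA'$ has the spanning property, then so does $\phi(\calA')\subseteq\overline\calA$. It is therefore enough to fix $\mv a\in\overline\calA$ and show that $\calO=\overline\calA\setminus\{\mv a\}$ lacks it. We construct a legal database and a linear functional that vanishes on all coordinates of $h_{\mv b}$ for $\mv b\in\calO$, but not on all coordinates of $h_{\mv a}$.

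Choose distinct primes $q_{\mv b,v}$ for $\mv b\in\calO$ and $v\in\calV$. For $U\subseteq\calO$, define a tuple and a weight by
\[
x^U_v=\prod_{\mv b\in U:\ v\notin C_{\mv b}^+}q_{\mv b,v},\qquad
\omega(U)=\prod_{\mv b\in U}\frac{-1}{\mu_{\mv b}(\mv x^{\{\mv b\}})}.
\]
For categorical variables these integers are just labels. The tuples $\mv x^U$ and $\mv x^{U'}$ agree exactly on $\bigcap_{\mv b\in U\triangle U'}C_{\mv b}^+$, which is closed. So the projections of the tuples form a legal database whose join $D$ contains them. For a function $f$ on $D$, put $\Phi(f)=\sum_U\omega(U)f(\mv x^U)$.

Let $\mv b\in\calO$ and $\mv b\notin U$. Adding $\mv b$ to $U$ leaves the values on $C_{\mv b}$ unchanged and multiplies $\mu_{\mv b}$ by $\mu_{\mv b}(\mv x^{\{\mv b\}})$. The terms of $U$ and $U\cup\{\mv b\}$ thus cancel, and $\Phi$ vanishes on every coordinate of $h_{\mv b}$.

Let $f$ be the coordinate of $h_{\mv a}$ indexed by the all-ones tuple, and let $\calO_0=\{\mv b\in\calO:C_{\mv a}\subseteq C_{\mv b}^+\}$. Then $f(\mv x^U)$ is $\mu_{\mv a}(\mv x^U)$ if $U\subseteq\calO_0$, and zero otherwise. Hence
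\[
\Phi(f)=\prod_{\mv b\in\calO_0}\Bigl(1-\frac{\mu_{\mv a}(\mv x^{\{\mv b\}})}{\mu_{\mv b}(\mv x^{\{\mv b\}})}\Bigr).
\]
Fix $\mv b\in\calO_0$. We have $b_v=0$ for every continuous feature $v\in C_{\mv b}^+$, since otherwise setting $b_v$ to zero would give a monomial strictly above $\mv b$. Also $\mv a\not\preceq\mv b$, because $\mv a$ and $\mv b$ lie in different maximal classes. So some continuous feature $v\notin C_{\mv b}^+$ has $a_v\ne b_v$. The prime $q_{\mv b,v}$ then has different exponents in the numerator and the denominator. No factor vanishes, and $\Phi(f)\ne0$.\qed

\subsection{Proof of Proposition~\ref{prop:cond}}

For $i\in[d]$, take the relation $R_i(f_i,s_i)=\{(j,j\bmod2):j\in[N]\}$ with the FD $f_i\to s_i$. Add a relation $R_0(y)$ with one tuple. The features are the categorical variables $f_i,s_i$. Since $\norm{h(\mv x)}^2=m$, the eigenvalues of $\nabla^2J$ lie in $[\lambda,\lambda+m]$.

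The reduced model of~\cite[Theorem 5.1]{ANNOS} has one block of parameters for each subset of $\{f_1,\dots,f_d\}$. Its Hessian is the covariance matrix of these monomials plus $\lambda$ times a block-diagonal matrix. The diagonal block of the intercept is $1$. The diagonal block of the full subset is the inverse of $\bigotimes_{i\in[d]}(\mv I+\mv P^\top\mv P)$, where $\mv P$ is the $2\times N$ indicator matrix of $j\mapsto j\bmod2$.

The unit vector of the intercept has Rayleigh quotient $1+\lambda$. Now take the vector that is $1$ on the block of the full subset and $0$ elsewhere. It has squared norm $N^d$ and predicts $1$ on every tuple. Since $(\mv I+\mv P^\top\mv P)\mv 1=(1+N/2)\mv 1$, its Rayleigh quotient is
\[
\frac1{N^d}+\frac\lambda{(1+N/2)^d}\le(1+\lambda)\Bigl(\frac2N\Bigr)^d .
\]
The condition number is at least the ratio of the two quotients, which is at least $(N/2)^d$.\qed

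\end{document}
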